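# Exact Tracking with a Quantized Sensor: Exponential Convergence Beyond Positive Realness

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the tracking of a periodic sum of sinusoids by a strictly proper linear loop with an internal model, driven by the quantized reference minus the quantized output. We prove global exponential convergence under a criterion that allows any relative degree, provided the reference meets the quantization thresholds transversally and satisfies a rank condition. For transversal references and any quantization interval $\Delta$, we determine exactly when a tracking controller exists for a plant with no poles in the open right half-plane and no zeros at the reference frequencies. Without the restriction on the poles, every such loop that is stable without quantization tracks exactly if the turning points of the reference are nondegenerate and at least $K\Delta^2$ from the thresholds, with $K$ independent of $\Delta$. The order $\Delta^2$ is sharp for a sinusoid and generic loops of relative degree two or more.

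## I. Introduction

Quantization in a feedback loop is commonly treated as a bounded disturbance, which leaves an error bound proportional to the quantization interval $\Delta$. A continuous output is, however, known exactly whenever it crosses a threshold. Sur and Paden [1] used this fact for state estimation.

For motion systems with digital encoders, Lohse, Castro, Salton and Fu [2] used the crossings to obtain exact tracking. Building on earlier discrete-time work, they pass the reference through a copy of the sensor quantizer. Their main theorem gives asymptotic tracking under three conditions: the open loop $H(s)$ contains an internal model, the crossing instants satisfy a rank condition, and $H(s)$ is positive real. The last condition excludes every loop of relative degree two or more, including the one they simulate. They leave its relaxation open.

Castro, Salton, Fu and Isidori [3] extended the scheme to nonlinear plants, again through passivity. Guo, Zhang and Zhang [4] obtain asymptotic tracking with unstable poles and zeros, but their thresholds vary in time. Dither theory [5], [6] compares a nonlinear loop with an averaged one, and for discontinuous nonlinearities [6] gives an error of the order of the dither period. Multiplier tests for periodically forced loops [7] use monotonicity and slope bounds rather than the crossings.

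This paper keeps the architecture of [2] and proves four results for strictly proper loops.

1. For transversal references satisfying the rank condition, positive realness can be relaxed by a margin that admits any relative degree, and convergence is exponential. It is also exponential under the original hypotheses of [2] (Theorem 1).
2. Ordinary closed-loop stability suffices when the turning points of the reference are nondegenerate and at least $K\Delta^2$ from the thresholds (Theorem 2). This requires a fine quantizer, but covers unstable and nonminimum-phase plants.
3. For a sinusoid and generic loops of relative degree at least two, the order $\Delta^2$ cannot be improved (Theorem 3).
4. For any $\Delta$, transversal references, and plants with no open right half-plane poles and no zeros at the reference frequencies, a rank condition is necessary and sufficient for a tracking controller to exist (Theorem 4).

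Section II proves these results. Section III applies them to Lissajous scanning, including the example of [2].

## II. Artificial Quantization

Let $q(z)=i\Delta$ for $(i-\frac12)\Delta\le z<(i+\frac12)\Delta$, $i\in\mathbb Z$. Its discontinuities are the *thresholds*. The reference is the $T$-periodic signal

$$r(t)=\delta_0a_0+\sum_{i=1}^m a_i\sin(\omega_it+\theta_i),$$

with $\delta_0\in\{0,1\}$, $m\ge1$, $a_i\neq0$ and distinct $\omega_i>0$. Let $\Omega_r$ consist of the points $\pm j\omega_i$, together with $0$ if $\delta_0=1$.

As in [2], a linear time-invariant controller $G_c$ receives $v=q(r)-q(y)$, where $y$ is the output of the plant $G$. The following is assumed throughout.

**(S)** $H=GG_c$ is strictly proper and has a pole at every point of $\Omega_r$. The realization $(A,B,C)$ of the cascade is stabilizable and detectable.

Strict properness excludes an algebraic loop through the quantizer. By (S), $r$ is the output of a periodic free motion of the cascade. Subtracting this motion from the state gives

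$$\dot x=Ax+Bv,\qquad e:=r-y=-Cx,\qquad v=q(r)-q(r-e).\tag{1}$$

When $y$ is on a threshold, $q(y)$ may take any value between the two adjacent levels. Solutions then exist for all $t\ge0$, and sliding motions are included. The loop achieves *exponential tracking* if there are $K,\alpha>0$ such that every solution satisfies $|x(t)|\le Ke^{-\alpha t}|x(0)|$.

Let $d(t)$ be the distance from $r(t)$ to the nearest threshold. The definition of $q$ gives

$$ev\ge0,\qquad |v-e|\le\Delta,\qquad v\neq0\ \Rightarrow\ |e|\ge d.\tag{2}$$

Small errors produce narrow pulses in $v$, so we measure $v$ by its area. Fix $h>0$ with $T/h$ an integer, and call $I_i=[ih,(i+1)h]$ the *windows*. On a finite horizon $I_0\cup\dots\cup I_n$, set

$$E=\int ev,\qquad \|f\|_{(1)}^2=\sum_i\Big(\int_{I_i}|f|\Big)^2,\qquad \|f\|_{(\infty)}^2=\sum_i\sup_{I_i}|f|^2 .$$

For a stable, strictly proper $W(s)$ with causal impulse response $\check W$, let $Wf$ be the zero-state response and put

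$$\|W\|_*=\sum_{i\ge0}\ \sup_{|t-ih|\le h}|\check W(t)|.$$

The Cauchy–Schwarz and Young inequalities for sequences give

$$\Big|\int fg\Big|\le\|f\|_{(1)}\|g\|_{(\infty)},\qquad \int f^2\le h\|f\|_{(\infty)}^2,\qquad \|Wf\|_{(\infty)}\le\|W\|_*\|f\|_{(1)}.\tag{3}$$

The letter $c$ denotes positive constants that are independent of the solution and the horizon.

### A. The Reference Signal

A *crossing instant* is a time $t\in\mathbb R$ at which $r-\ell$ changes sign for some threshold $\ell$. The *clearance* of the reference is

$$\varrho=\min\{d(t):\dot r(t)=0\}.$$

Thus $\varrho>0$ means that $r$ meets thresholds only transversally. For $a>0$ define

$$g_a=\max\{q(r+a)-q(r),\ q(r)-q(r-a)\},\qquad \kappa=\sup_{a>0,\ i}\ \frac1a\int_{I_i}g_a .$$

Let $\Lambda(a)$ be the measure of $\{t\in[0,T]:d(t)\le a\}$. Since $r$ is analytic and nonconstant, $\Lambda(a)\to0$ as $a\to0$.

The passivity argument in [2] uses only $ev\ge0$. Along a transversal reference the quantizer dissipates more.

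**Lemma 1 (Dissipation).** *If $\varrho>0$, then $\kappa<\infty$ and $\|v\|_{(1)}^2\le2\kappa E$.*

**Proof:** We have $g_a\le a+\Delta$, and $g_a=0$ where $d>a$. Transversality gives $\Lambda(a)\le ca$. Hence $\int_{I_i}g_a\le ha+c\Delta a$, and $\kappa$ is finite.

By monotonicity, $|v|\le g_b$ whenever $b>|e|$. Therefore, for every $a\geq0$,

$$a|v|-ev=(a-|e|)|v|\le\int_0^ag_b\,db .$$

With $V_i=\int_{I_i}|v|$, integration gives $aV_i-\int_{I_i}ev\le\kappa a^2/2$. Take $a=V_i/\kappa$ and sum over $i$. $\square$

Next, write $A=\mathrm{diag}(A_u,A_s)$, where $A_s$ is Hurwitz and the eigenvalues of $A_u$ lie in $\mathrm{Re}\,s\ge0$. Partition $x,B,C$ accordingly and put $H_s=C_s(sI-A_s)^{-1}B_s$. By (S), $(A_u,B_u,C_u)$ is minimal. The rank condition is the following.

**(R)** If $C_ue^{A_ut}\xi=0$ at every crossing instant, then $\xi=0$.

If $A_u$ contains only the simple internal-model modes, (R) says that these modes are determined by their values at the crossings. This is the hypothesis of the Reference Lemma in [2].

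**Lemma 2 (Observability).** *Under (R) there are a multiple $T_0$ of $T$ and a constant $\gamma$, both depending only on $r,\Delta,h,A_u,C_u$, such that on every horizon $[0,nT_0]$*

$$\|e\|_{(\infty)}\le\gamma\big(\sqrt E+(|B_u|+\|H_s\|_*)\|v\|_{(1)}\big)+c|x(0)|,\tag{4}$$

$$\|x\|_{(\infty)}\le c\big(\sqrt E+\|v\|_{(1)}+|x(0)|\big).\tag{5}$$

**Proof:** By (R), there are finitely many crossing instants $t_k$ and a $\sigma>0$ such that $\max_k|C_ue^{A_ut_k}\xi|\ge2\sigma|\xi|$ for all $\xi$. Since $e^{A_uT}$ is invertible, we may shift them by a common multiple of $T$ and assume that they lie in $(0,T_0)$.

Let $\ell_k=r(t_k)$. Choose $\delta>0$ so that, on $J_k=[t_k-\delta,t_k+\delta]\subset[0,T_0]$, the function $r-\ell_k$ vanishes only at $t_k$ and $|C_ue^{A_ut}-C_ue^{A_ut_k}|\le\sigma$.

Suppose that $e\ge a>0$ on $J_k$, and let $R=\max|\dot r|$. On one side of $t_k$ we have $y<\ell_k<r$, and hence $v\ge\Delta$, for a time at least $\min(\delta,a/R)$. Also $v\ge a-\Delta$ on $J_k$. Using the first fact for $a\le2\Delta$ and the second for $a\ge2\Delta$ gives

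$$\int_{J_k}ev\ge c_0a^2,\qquad c_0=\min(\delta/2,\ \Delta/R).\tag{6}$$

The same bound holds if $e\le-a$ on $J_k$.

On $[0,T_0]$ write $-e=C_ue^{A_ut}x_u(0)+f$, where

$$f(t)=C_u\int_0^te^{A_u(t-s)}B_uv(s)\,ds+C_sx_s(t).$$

On some $J_k$ the term $C_ue^{A_ut}x_u(0)$ has constant sign and modulus at least $\sigma|x_u(0)|$. By (6),

$$\sigma|x_u(0)|\le\sup_{[0,T_0]}|f|+\Big(c_0^{-1}\int_0^{T_0}ev\Big)^{1/2}.$$

Variation of constants now yields

$$\sup_{[0,T_0]}|x_u|\le c'\Big[\Big(\int_0^{T_0}ev\Big)^{1/2}+|B_u|\int_0^{T_0}|v|+\sup_{[0,T_0]}|C_sx_s|\Big],$$

where $c'$ depends only on $r,\Delta,A_u,C_u$. By periodicity this holds on every block $[iT_0,(i+1)T_0]$. Take the $\ell^2$ norm over the blocks. By (3),

$$\|C_sx_s\|_{(\infty)}\le\|H_s\|_*\|v\|_{(1)}+c|x(0)|,\qquad \|x_s\|_{(\infty)}\le c(\|v\|_{(1)}+|x(0)|),$$

and (4) and (5) follow. $\square$

The third lemma shows that the reference acts as its own dither. It is proved by a splitting of van der Corput type. Let $\nu$ be the largest multiplicity of a zero of $\dot r$. Thus $\nu=1$ when all turning points are nondegenerate.

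**Lemma 3 (Averaging).** *There is a constant $c$, depending only on $\dot r$ and $T$, such that for all $\Delta>0$, all $a\ne0$ and all intervals $J$ of length at most $T$,*

$$\Big|\int_J\big(q(r+a)-q(r)-a\big)dt\Big|\le\frac{c\,\Delta\,|a|}{(\varrho+|a|)^{\nu/(\nu+1)}}.\tag{7}$$

**Proof:** The function $f_a(z)=q(z+a)-q(z)-a$ is $\Delta$-periodic in $a$, and the right side of (7) increases with $|a|$. We may therefore assume $0<|a|\le\Delta/2$. Then $b:=\varrho+|a|\le\Delta$ and $|f_a|\le\Delta$. Moreover, $f_a$ is periodic in $z$ with zero mean, and its integral over any interval has modulus at most $\Delta|a|$.

Taylor expansion at the zeros of $\dot r$ gives two facts for every $\lambda>0$. The set $J_\lambda=\{t\in J:|\dot r|<\lambda\}$ has measure at most $c\lambda^{1/\nu}$. On this set, $r$ is within $c_1\lambda^{1+1/\nu}$ of a critical value. Choose $\lambda$ so that $c_1\lambda^{1+1/\nu}=b/4$.

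The set $J\setminus J_\lambda$ is a union of a bounded number of intervals on which $\dot r$ is monotone and has constant sign. On each of them the second mean value theorem gives

$$\Big|\int f_a(r)\,\dot r\,\frac{dt}{\dot r}\Big|\le\frac{\Delta|a|}{\lambda}\le c\Delta|a|b^{-\nu/(\nu+1)}.$$

On $J_\lambda$ we claim that $|f_a(r)|\le4\Delta|a|/b$. This is clear if $|a|\ge b/4$. Otherwise $\varrho>3b/4$, so $d>b/2>|a|$ and $|f_a(r)|=|a|\le\Delta|a|/b$. Since $J_\lambda$ has measure at most $cb^{1/(\nu+1)}$, its contribution also satisfies (7). $\square$

### B. Exponential Tracking

Lemmas 1 and 2 compensate for two shortages of passivity in $H$, represented by a parallel term $W$ and a feedback gain $\mu$. Both are used only in the analysis. For $\varrho>0$ put

$$\Gamma=\gamma\big(1+\sqrt{2\kappa}\,(|B_u|+\|H_s\|_*)\big).$$

**Theorem 1.** *Assume (S) and (R). The loop achieves exponential tracking in each of the following cases.*

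*i. $\varrho>0$, and there are $\mu\ge0$ and a stable, strictly proper rational $W$ such that*

$$\frac{H+W}{1+\mu(H+W)}\ \text{ is positive real},\tag{8}$$

$$\Theta:=2\kappa\|W\|_*+\mu h\big(\Gamma+\sqrt{2\kappa}\,\|W\|_*\big)^2<1.\tag{9}$$

*ii. $H$ is positive real. Here $\varrho=0$ is allowed.*

**Proof:** In case *ii* take $W=0$ and $\mu=0$. Form a minimal realization $(A_0,B_0,C_0)$ of $H+W$ by placing $(A_u,B_u,C_u)$ in parallel with a minimal realization of $H_s+W$. Drive it by $v$ from the state $(x_u(0),0)$. Its output is

$$y_0=-e+Wv-C_se^{A_st}x_s(0).$$

The same trajectory solves the minimal realization $(A_0-\mu B_0C_0,B_0,C_0)$ of (8) with input $v+\mu y_0$. The positive real lemma provides $P\succ0$ with

$$PB_0=C_0^{\sf T},\qquad (A_0-\mu B_0C_0)^{\sf T}P+P(A_0-\mu B_0C_0)\preceq0 .$$

Hence $\int(v+\mu y_0)y_0\ge-c|x(0)|^2$. By (3), on every horizon $[0,nT_0]$,

$$E\le\|W\|_*\|v\|_{(1)}^2+\mu h\|y_0\|_{(\infty)}^2+c|x(0)|\big(\|v\|_{(1)}+|x(0)|\big).\tag{10}$$

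We show in each case that

$$\sqrt E+\|v\|_{(1)}\le c|x(0)|.\tag{11}$$

*Case i.* Lemma 1 and (4) give

$$\|y_0\|_{(\infty)}\le\big(\Gamma+\sqrt{2\kappa}\,\|W\|_*\big)\sqrt E+c|x(0)|.$$

Thus (10) implies $E\le\Theta E+c|x(0)|(\sqrt E+|x(0)|)$. Since $\Theta<1$, this and Lemma 1 prove (11).

*Case ii.* We need a substitute for Lemma 1. Here $CB=B_0^{\sf T}PB_0>0$. Fix a window $I$ and $\epsilon\in(0,1)$, and put

$$E_I=\int_Iev,\qquad X=\sup_I|x|+\sqrt{E_I},\qquad a=\epsilon X.$$

By (2), $v=0$ almost everywhere on $\{e=0\}$, so we may assume $X>0$. The integral of $|v|$ over $I\cap\{|e|\ge a\}$ is at most $E_I/a\le\sqrt{E_I}/\epsilon$.

Let $U$ be its integral over $I\cap\{0<|e|<a\}$. By (2), only $I\cap\{d\le a\}$ contributes to $U$. Since $d$ is piecewise monotone, this set consists of a number of intervals that is bounded independently of $a$. The derivative of $\min(|e|,a)$ is at most $cX-CB|v|$ on $\{0<|e|<a\}$, and vanishes almost everywhere outside that set. Integrating over those intervals gives

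$$U\le c\big(a+X\Lambda(a)\big).$$

Also $U\le h(a+\Delta)$ by (2). Use the first bound when $X\le\epsilon^{-1/2}$ and the second otherwise. This gives $U\le c(\sqrt\epsilon+\Lambda(\sqrt\epsilon))X$, with $c$ independent of $\epsilon$. Consequently, for every $\eta>0$,

$$\|v\|_{(1)}\le c_\eta\sqrt E+\eta\|x\|_{(\infty)}.$$

For small $\eta$, (5) then yields $\|v\|_{(1)}\le c(\sqrt E+|x(0)|)$. Substitution in (10) proves (11).

*Decay.* By (5) and (11), $\sum_{i\ge0}\sup_{I_i}|x|^2\le c|x(0)|^2$. Let $S_n$ be the part of this sum with $ih\ge nT$. By periodicity,

$$S_n\le c|x(nT)|^2\le c(S_n-S_{n+1}).$$

Hence $S_n$ decays geometrically, which proves exponential tracking. $\square$

Case *i* does not restrict the relative degree of $H$, because $W$ can supply the missing $1/s$ term at high frequency. For a fine quantizer no passivity of any kind is needed. Let $A_c=A-BC$ be the closed-loop matrix without quantization.

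**Theorem 2.** *Assume (S), and let every eigenvalue of $A_c$ have real part less than $-\alpha<0$. There is a constant $K$, depending only on $A,B,C,\alpha,\dot r,T$, such that for every $\Delta>0$ every solution satisfies*

$$|x(t)|\le Ke^{-\alpha t}|x(0)|+K\Delta^{1+1/\nu}.\tag{12}$$

*If $\varrho\ge K\Delta^{1+1/\nu}$, the last term can be dropped, and the loop achieves exponential tracking.*

*Conversely, if a loop achieves exponential tracking for some $\Delta$, then $A_c$ is Hurwitz.*

**Proof:** Choose $\alpha'>\alpha$ and coordinates in which $|e^{A_ct}|\le e^{-\alpha't}$ for $t\ge0$. Let $\tau\le\min(1,T)$ be a small number, fixed below. By Lemma 3 and Young's inequality,

$$\Big|\int_J\big(q(r+a)-q(r)-a\big)dt\Big|\le\tau^2|a|+\zeta\qquad(a\in\mathbb R,\ |J|\le T),\tag{13}$$

with $\zeta=c_\tau\Delta^{1+1/\nu}$. If $\varrho\ge K\Delta^{1+1/\nu}$ and $K$ is large in terms of $\tau$, Lemma 3 gives (13) with $\zeta=0$.

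On $I=[t_0,t_0+\tau]$ put

$$\psi(t)=\int_{t_0}^t(v-e),\qquad \Psi=\sup_I|\psi|,\qquad X=\sup_I|x|,$$

and let $e_-$ and $e_+$ be the minimum and maximum of $e$. Since $q$ is monotone and $r$ takes each value only on a null set,

$$q(r)-q(r-e_-)\le v\le q(r)-q(r-e_+)\quad\text{almost everywhere on } I.$$

Applying (13) with $a=-e_\pm$ gives

$$\Psi\le\tau^2|C|X+\zeta+\tau(e_+-e_-).$$

Below, $c$ is independent of $\tau$ and $\Delta$. From $\dot x=A_cx+B\dot\psi$ we obtain

$$e_+-e_-\le c(\tau X+\Psi),\qquad X\le|x(t_0)|+c(\tau X+\Psi).$$

For small $\tau$, these three inequalities imply

$$X\le2|x(t_0)|+c\zeta,\qquad \Psi\le c\big(\tau^2|x(t_0)|+\zeta\big).$$

Integration by parts in the variation of constants formula gives $|x(t_0+\tau)-e^{A_c\tau}x(t_0)|\le c\Psi$. Therefore

$$|x(t_0+\tau)|\le(e^{-\alpha'\tau}+c\tau^2)|x(t_0)|+c\zeta .$$

Fix $\tau$ so small that the factor in parentheses is at most $e^{-\alpha\tau}$. Iteration, together with the bound on $X$, proves both direct assertions.

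For the converse, (2) shows that for fixed $t$ the difference $x(t)-e^{A_ct}x(0)$ is bounded independently of $x(0)$. Divide the exponential tracking estimate by $|x(0)|$ and let $x(0)\to\infty$ along each ray. The same estimate follows for $e^{A_ct}$. $\square$

**Remark 1.** Every strictly proper plant without zeros in $\Omega_r$ has a stabilizing controller with an internal model, so Theorem 2 applies to all such plants. Since $\varrho\le\Delta/2$, its clearance condition can hold only for small $\Delta$.

### C. Loss of Tracking

Some clearance is in general necessary. Suppose that $\varrho>0$ and that $r(0)$ is not a threshold. Let $t_1<\dots<t_l$ be the crossing instants in $(0,T)$, and define

$$w_k=\frac{\Delta}{|\dot r(t_k)|},\qquad \Phi=e^{A(T-t_l)}(I-w_lBC)\cdots e^{A(t_2-t_1)}(I-w_1BC)e^{At_1}.\tag{14}$$

The factors $I-w_kBC$ are the usual saltation matrices of switched systems.

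**Lemma 4 (Instability).** *In this setting, suppose that $CB=0$ and that $\Phi$ has spectral radius greater than one. Then from almost every $x(0)$ there is a solution with $e(t)\not\to0$.*

**Proof:** Since $\dot y=\dot r+CAx$ does not depend on $v$, the solution $x=0$ crosses the switching surfaces transversally. By the implicit function theorem, solutions starting near $0$ are unique on $[0,T]$, and their switching times are $C^1$ functions of $x(0)$. To first order, the pulse of $v$ near $t_k$ has signed area $w_ke(t_k)$. The period map is therefore $C^1$ near $0$, with derivative $\Phi$ at $0$. This matrix is invertible because $CB=0$.

The center-stable manifold theorem [8, Theorem III.7] applies to a fixed point of a $C^1$ local diffeomorphism. It states that the points whose forward orbits stay sufficiently close lie in a $C^1$ disc $Z$, tangent to the generalized eigenspace of the eigenvalues of modulus at most one. Here $Z$ has measure zero.

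If $e\to0$, then $\int_{I_i}|v|\le\kappa\sup_{I_i}|e|\to0$, and detectability gives $x\to0$. Hence $x(nT)\in Z$ for some $n$.

It remains to find solutions that avoid $Z$. Draw $x(0)$ uniformly from a ball $\mathcal B$, and replace $q(y)$ in (1) by a mollification $q_\epsilon(y)$. Since $CB=0$, the resulting vector field has divergence $\operatorname{tr}A$. Thus $x(t)$ has density at most $e^{-t\operatorname{tr}A}/|\mathcal B|$.

The paths are uniformly bounded and uniformly Lipschitz on bounded intervals. Their laws therefore have a weak limit on $C([0,\infty))$ along a sequence $\epsilon\to0$. Locally uniform limits of these paths solve (1), which is an upper semicontinuous differential inclusion in $x$ with convex values. So the limit law is carried by solutions of (1). It has the same initial distribution and the same density bounds. Under it, almost surely $x(nT)\notin Z$ for every $n$. Since $\mathcal B$ is arbitrary, the lemma follows. $\square$

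**Theorem 3.** *Let $r=a_1\sin\omega t$ with $a_1>0$. Assume (S) and $CB=0$, and suppose that no two eigenvalues of $A_c$ differ by a nonzero integer multiple of $2j\omega$. For $\beta>0$ and $N\in\mathbb N$, let $\Delta_N>0$ solve*

$$a_1=(N+\tfrac12)\Delta_N+\beta\Delta_N^2 .$$

*For each sufficiently small $\beta$ and all sufficiently large $N$, the loop with $\Delta=\Delta_N$ satisfies (R) and has clearance $\varrho=\beta\Delta^2$. Nevertheless, from almost every $x(0)$ there is a solution with $e(t)\not\to0$.*

**Proof:** Take $T=2\pi/\omega$. As $N\to\infty$, $\Delta_N\to0$. The clearance is then eventually $\beta\Delta_N^2$. The crossing instants become dense, so (R) follows from the observability of $(A_u,C_u)$.

Consider the measure $\mathfrak m_N=\sum_kw_k\delta_{t_k}$ on $[0,T]$. A crossing of the threshold $\ell$ has weight $\Delta/(\omega\sqrt{a_1^2-\ell^2})$. On each monotone branch of $r$ we have $|dt|=|d\ell|/(\omega\sqrt{a_1^2-\ell^2})$, so the weights form Riemann sums for $dt$.

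Except at the two outermost thresholds, each weight is at most the integral of this density over the adjacent outer interval of length $\Delta$. These weights therefore put no mass at the turning points in the limit. Each outermost threshold is crossed twice, with weights tending to $1/(\omega\sqrt{2a_1\beta})$. Hence, weakly,

$$\mathfrak m_N\to dt+\bar w(\delta_{T/4}+\delta_{3T/4}),\qquad \bar w=\frac{2}{\omega\sqrt{2a_1\beta}}.$$

Because $(BC)^2=0$, we have $I-wBC=e^{-wBC}$. Let $\chi_N$ be the generalized inverse of $t\mapsto t+\mathfrak m_N([0,t])$. The matrix $\Phi_N$ in (14) is then the transition matrix of

$$\frac{dx}{ds}=\big(\chi_N'(s)A-(1-\chi_N'(s))BC\big)x .$$

The $1$-Lipschitz functions $\chi_N$ converge uniformly. Their limit has slope $1/2$, except on two intervals of length $\bar w$ where it is constant. The coefficients thus converge weak-$*$ in $L^\infty$, which implies convergence of the transition matrices. With $M=e^{A_cT/2}$ and $Q=I-\bar wBC$,

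$$\Phi_N\to e^{A_cT/4}\,QMQ\,e^{A_cT/4}.$$

The limit is similar to $(MQ)^2$.

By the eigenvalue hypothesis, $A_c$ is a polynomial in $M$. Since $H\ne0$ and $CB=0$, it follows that $CM^nB\ne0$ for some $n\ge1$. Consequently the monic polynomial

$$\det(zI-MQ)=\det(zI-M)\big(1+\bar w\,C(zI-M)^{-1}MB\big)$$

has a coefficient whose modulus tends to infinity with $\bar w$. For small $\beta$ the spectral radius of $MQ$ therefore exceeds one. Lemma 4 applies for all large $N$. $\square$

For these loops with $A_c$ Hurwitz, a large multiple of $\Delta^2$ is thus a sufficient clearance, and a small multiple is not.

### D. Design Guidelines

We now construct a controller that satisfies Theorem 1 with an arbitrarily coarse quantizer. The gain comes from the parametric Lyapunov equation of low-gain design [9].

**Theorem 4.** *Let $\Delta>0$ and $\varrho>0$. Let $G$ be a minimally realized, strictly proper plant with no pole in $\mathrm{Re}\,s>0$ and no zero in $\Omega_r$. Let $\Omega$ consist of $\Omega_r$ and the poles of $G$ on the imaginary axis, which may be multiple. The following are equivalent.*

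*i. Some controller satisfying (S) achieves exponential tracking.*

*ii. Some controller satisfying (S) achieves $e(t)\to0$ for every solution.*

*iii. No nonzero linear combination of the functions $e^{\lambda t}$, $\lambda\in\Omega$, vanishes at every crossing instant.*

**Proof:** Clearly *i* implies *ii*.

Suppose that *iii* fails for a combination $f$, which we may take to be real. By (S), $f$ is a free response of the cascade. It is bounded and Lipschitz and vanishes at the crossing instants, so transversality gives $|f|\le cd$. For small $\epsilon>0$, (2) shows that $y=r+\epsilon f$ is a solution with $v=0$ almost everywhere. Since $f\not\to0$, statement *ii* fails.

Now assume *iii*. Let $\mathcal D(s)$ be the product of the factors $s-\lambda$ over those $\lambda\in\Omega_r$ that are not poles of $G$. The cascade realization $(\bar A,\bar B,\bar C)$ of $G/\mathcal D$ is minimal. Write $\bar A=\mathrm{diag}(A_u,\bar A_s)$ and $\bar C=(C_u,\bar C_s)$, where $\bar A_s$ is Hurwitz and $A_u$ has spectrum $\Omega$.

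We first verify (R). The complex vectors $\xi$ with $C_ue^{A_ut}\xi=0$ at all crossing instants form a subspace invariant under $e^{A_uT}$. If it is nonzero, it contains an eigenvector $\xi$ of $e^{A_uT}$. By the Jordan form, $\xi$ is a sum of eigenvectors of $A_u$. Then $C_ue^{A_ut}\xi$ is a combination of the functions $e^{\lambda t}$, and it is nonzero by observability. This contradicts *iii*.

Choose $F$ with $\bar A-\bar BF$ Hurwitz, and choose $\mu>0$ with $\mu h\gamma^2<1$, where $\gamma$ is the constant of Lemma 2. For $\epsilon>0$ define

$$\Pi=\int_0^\infty e^{-2\epsilon t}e^{-A_u^{\sf T}t}C_u^{\sf T}C_ue^{-A_ut}\,dt,\qquad L_u=\mu^{-1}\Pi^{-1}C_u^{\sf T},\qquad L=\begin{bmatrix}L_u\\0\end{bmatrix}.$$

The controller is

$$G_c(s)=\frac1{\mathcal D(s)}\,F(sI-\bar A+\bar BF)^{-1}L.\tag{15}$$

Realize it by $\dot{\hat x}=(\bar A-\bar BF)\hat x-Lv$, with $-F\hat x$ applied to $G/\mathcal D$. If $\bar x$ is the state of $G/\mathcal D$, then $z=\bar x-\hat x$ satisfies $\dot z=\bar Az+Lv$, and $y=\bar Cz+\bar C\hat x$. The non-Hurwitz part of the loop is therefore $(A_u,L_u,C_u)$, and

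$$H_s=-\bar C(sI-\bar A+\bar BF)^{-1}L .$$

Take $W=-H_s$. Then $\|W\|_*\le c|L_u|$, with $c$ independent of $\epsilon$.

We have $A_u^{\sf T}\Pi+\Pi A_u=C_u^{\sf T}C_u-2\epsilon\Pi$. Hence $A_\mu=A_u-\mu L_uC_u$ satisfies

$$A_\mu^{\sf T}\Pi+\Pi A_\mu=-C_u^{\sf T}C_u-2\epsilon\Pi\prec0,\qquad \mu\Pi L_u=C_u^{\sf T}.$$

So $(A_u,L_u)$ is stabilizable, and (S) holds. These relations also show that $C_u(sI-A_\mu)^{-1}L_u$, which is the function in (8), is positive real.

For $\xi\ne0$, the function $C_ue^{-A_ut}\xi$ is a nonzero exponential polynomial with imaginary exponents, so it is not square integrable. Thus $\xi^{\sf T}\Pi\xi$ increases to infinity as $\epsilon\downarrow0$. By monotonicity and compactness, this is uniform on the unit sphere. Hence $L_u\to0$.

Since $\gamma$ does not depend on $L_u$, we obtain $\Theta\to\mu h\gamma^2<1$. Theorem 1 applies for all small $\epsilon$. $\square$

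## III. Application to Lissajous Tracking

Each axis of a decoupled Lissajous scanner follows a reference $r=a_0+a_1\cos\omega t$, with $a_1>0$.

**Small strokes.** Suppose that $\varrho>0$. Suppose also that the axis is strictly proper, has no zero in $\Omega_r$, and has all its poles at the origin or in the open left half-plane. A nonzero combination of $1$, $\cos\omega t$ and $\sin\omega t$ has at most two zeros per period, and any two zeros can be prescribed. If $a_0=0$, the thresholds are crossed in symmetric pairs. Theorem 4 therefore shows that an exactly tracking controller satisfying (S) exists if and only if the stroke covers at least two thresholds. This includes a free mass and stages with damped flexible modes or unstable zeros.

**Large strokes.** Fix a loop that satisfies (S), has poles at $0$ and $\pm j\omega$, and is stable without quantization. Divide all signals by $a_1$ and apply Theorem 2. Tracking is exact whenever

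$$\varrho\ge K\Delta^2/a_1,$$

with $K$ independent of $a_0$, $a_1$ and $\Delta$. This excludes at most a fraction $4K\Delta/a_1$ of the offsets $a_0$ modulo $\Delta$. For those offsets the residual error is $O(\Delta^2/a_1)$.

**The example of [2].** There $\Delta=1$, $r=\cos\omega t$ and $\omega\in\{59\pi,60\pi\}$. The designed loop is

$$H=\frac{H^0}{1+s/p},\qquad H^0=k\Big(\frac1s+\frac{s}{s^2+\omega^2}+\frac1{s+10}\Big),$$

with $k=10$. The fast pole makes the controller proper, but it destroys positive realness, and [2] supports convergence by simulation.

**Corollary 1.** *For $k=10$ and all sufficiently large $p$, this loop achieves exponential tracking. For $k=120$ and all sufficiently large $p$, from almost every initial state there is a solution with $e(t)\not\to0$.*

**Proof:** Let $(A^0,B^0,C^0)$ be a minimal realization of $H^0$. Put

$$W=\frac{b_p}{s+p},\qquad b_p=-pH^0(-p),\qquad B^p=(I+A^0/p)^{-1}B^0 .$$

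By partial fractions, $H+W$ has the realization $(A^0,B^p,C^0)$. As $p\to\infty$, $b_p\to3k$ and $B^p\to B^0$. There are four crossings per period, so (R) holds, and $\varrho=1/2$.

Let $k=10$ and $h=T/12\le1/354$. Here $d=\big||\cos\omega t|-\frac12\big|$, and the crossing instants are endpoints of windows. On a window adjacent to $t_k$ we have $d\ge0.36\,|t-t_k|/h$. On the other windows $d>0.36$. Since $g_a\le\lceil a\rceil$ and $g_a=0$ where $d>a$, it follows that $\kappa\le h/0.36$.

Also $\|W\|_*\to60$, so $2\kappa\|W\|_*<0.95$ for large $p$. The constant $\Gamma$ stays bounded as $p\to\infty$. Hence (9) holds for a fixed small $\mu>0$ and all large $p$.

The real part of $H^0$ is positive in $\mathrm{Re}\,s\ge0$ away from its poles. Thus $1/H^0=s/30+Y$, where $Y$ is proper, stable and positive real. For large $p$ we likewise have $1/(H+W)=s/b_p+Y_p$, with $Y_p\to Y$ in $H_\infty$. So $\mu+1/(H+W)$ is eventually positive real, and so is its reciprocal. This is (8), and Theorem 1 applies.

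Now let $k=120$, and realize $H$ by

$$A=\mathrm{diag}(A^0,-p),\qquad B=\begin{bmatrix}B^p\\1\end{bmatrix},\qquad C=\begin{bmatrix}C^0&-b_p\end{bmatrix}.$$

Then $CB=0$. As $p\to\infty$, $\Phi\to\mathrm{diag}(\Phi^0,0)$, where $\Phi^0$ is the product (14) for $(A^0,B^0,C^0)$. All four weights equal $w=2/(\sqrt3\,\omega)$. For both frequencies,

$$\det\Phi^0=e^{-10T}(1-360w)^4>1.5 .$$

Lemma 4 therefore applies for large $p$. $\square$

The design of [2] is thus exact for sufficiently large $p$. At a higher gain, however, adding an arbitrarily fast pole to the same positive real loop destroys exact tracking.

## IV. Conclusion

Artificial quantization of the reference gives exact tracking for many loops that are not passive. For transversal references and plants without open right half-plane poles or zeros at the reference frequencies, a rank condition decides whether a linear controller exists. For fine quantizers and nondegenerate turning points, closed-loop stability and a clearance of order $\Delta^2$ suffice. That order is generically sharp for sinusoids when the relative degree is at least two.

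The criterion (8)–(9) is only proved to be sufficient. We have also not characterized the exponentially unstable plants that admit exact linear tracking with a coarse quantizer.
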